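# Kantorovich distance for concave costs on the line: the sharp factor 4 for cut norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a tree, the Kantorovich distance is given by a cut norm, that is, by a weighted sum of terms $|\mu(S)-\nu(S)|$. We determine how much is lost, in the worst case, by formulas of this kind on a finite subset of the real line with distance $\phi(|x-y|)$, where $\phi$ is a concave cost. For every such space there is a cut norm, using only intervals, that is within a factor 4 of the Kantorovich distance. For $\phi(t)=t^\alpha$, $0<\alpha<1$, the canonical cut norm of Montrucchio and Pistone has this property. The factor cannot be lowered, even by non-linear embeddings of the probability simplex into $L^1$: the least distortion, maximized over finite sets, tends to 4 as $\alpha\uparrow1$, although it equals 1 at $\alpha=1$.

## 1 Introduction

Let $X$ be a finite set, $\Delta(X)$ its probability simplex, and $M_0(X)$ the space of zero-mass measures on $X$. A distance $d$ on $X$ extends to $\Delta(X)$ as the *Kantorovich distance* (K-distance)
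$$d(\mu,\nu)=\min_\pi\sum_{x,y}d(x,y)\,\pi(x,y),$$
where $\pi$ runs over the couplings of $\mu$ and $\nu$. This is a norm of $\mu-\nu\in M_0(X)$, the *Arens–Eells norm*. As it is defined by a linear program, it is natural to look for explicit formulas that compute or approximate it.

Montrucchio and Pistone (2019) considered the *cut seminorms*
$$\|\xi\|_C=\sum_{S\subseteq X}\lambda_S\,|\xi(S)|,\qquad \lambda_S\ge0 .$$
Such a seminorm *realizes* $d$ if $\|\delta_x-\delta_y\|_C=d(x,y)$ for all $x,y$. They singled out a *canonical* realization for every distance that is totally decomposable in the sense of Bandelt and Dress (1992). They also proved that it equals the Arens–Eells norm on subsets of trees. By a theorem of Godard (2010), no cut norm can give equality on any other space. Their result can therefore only be extended in an approximate form, and the question is with what constant.

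We answer this question for concave costs on the line, one of the simplest classes of transport problems not covered by the tree formula.

**Definition 1.** A *cost* is a concave non-decreasing function $\phi\colon[0,\infty)\to[0,\infty)$ that vanishes at $0$ and only there. For a finite set $X\subset\mathbb R$, we write $\|\cdot\|_\phi$ for the Arens–Eells norm of the distance $\phi(|x-y|)$. When $\phi(t)=t^\alpha$ we write $\|\cdot\|_{(\alpha)}$.

**Definition 2.** The *distortion* $\mathsf D(X,\phi)$ is the infimum of the numbers $D$ for which some map $T$ from $\Delta(X)$ to an $L^1$ space satisfies
$$\|T(\mu)-T(\nu)\|_1\le\|\mu-\nu\|_\phi\le D\,\|T(\mu)-T(\nu)\|_1,\qquad\mu,\nu\in\Delta(X).$$

A cut seminorm corresponds to the map $T(\mu)=(\lambda_S\,\mu(S))_S$. Hence a lower bound on $\mathsf D$ applies to all cut norms, whether or not they realize the distance.

### 1.1 Content of the paper

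Section 2 attaches an explicit cut seminorm to each sufficiently regular cost. In Section 3 we use it to prove that, for every cost and every finite $X\subset\mathbb R$, there is a cut norm supported on intervals such that
$$\|\xi\|_C\le\|\xi\|_\phi\le4\,\|\xi\|_C$$
(Theorem 1). For the costs $t^\alpha$, $0<\alpha<1$, one can take the canonical cut norm (Theorem 2). For general costs the cut norm must be allowed to shrink the ground distance: Example 1 is an $n$-point space on which every realization loses a factor $n/2$.

Section 4 contains the matching lower bound (Theorem 3). Together, these results give
$$\sup_{\phi}\ \sup_{X}\ \mathsf D(X,\phi)=\lim_{\alpha\uparrow1}\ \sup_X\ \mathsf D(X,t^\alpha)=4, \tag{1}$$
where $X$ runs over the finite subsets of $\mathbb R$. For $\alpha=1$ the distortion is 1, by the classical formula with cumulative functions.

Optimal plans for concave costs on the line are described by McCann (1999) and computed by Delon, Salomon and Sobolevski (2012). Their limit as $\alpha\uparrow1$ is studied by Juillet (2019). For fixed $\alpha$, the finiteness of $\sup_X\mathsf D(X,t^\alpha)$ goes back to Ciesielski (1960). Extensions to other spaces are in Weaver (2018, Th. 8.49) and Gartland (2024). Multiscale formulas equivalent to the K-distance for power costs were given by Shirdhonkar and Jacobs (2008) and Leeb and Coifman (2016). The K-divisibility theorem (Brudnyi and Krugljak 1991) is the standard tool for passing from truncated costs to all concave ones, at the price of a constant factor.

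These works give equivalences up to constants. Our contribution is the exact constant in (1), and to our knowledge neither of its two bounds was known. There is no such constant in the plane, where the distortion for grids grows logarithmically (Gartland and Ostrovskii 2026, improving Naor and Schechtman 2007).

The proofs borrow from other subjects. The upper bound uses the incremental minimization scheme of rate-independent systems (Mielke and Roubíček 2015), with an energy related to that of Rudin, Osher and Fatemi (1992). The lower bound uses the persistent random walk of Goldstein (1951). The energy and the walk were both found by the method of Burkholder (1984) for sharp martingale inequalities. No result from these four sources is needed below.

### 1.2 Norms and trees

We use the following known facts about a finite metric space $(X,d)$. For the first three, see Weaver (2018, Ch. 3) and Montrucchio and Pistone (2019).

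**(A)** The Arens–Eells norm of $\xi$ is the least cost of transporting $\xi^+$ onto $\xi^-$. It is also the maximum of $\sum_xf(x)\xi(x)$ over 1-Lipschitz functions $f$.

**(B)** It is the largest seminorm on $M_0(X)$ with $\|\delta_x-\delta_y\|\le d(x,y)$ for all $x,y$.

**(C)** If $X$ is a set of vertices of a rooted tree with edge weights $w_e$, the norm equals $\sum_ew_e|\xi(S_e)|$, where $S_e$ is the part of $X$ that $e$ separates from the root.

**(D)** The distortion of $\Delta(X)$ in $L^1$ is unchanged if one allows only linear maps from $M_0(X)$ into finite-dimensional $\ell_1$ spaces. See Naor and Schechtman (2007, Lemma 3.1) and, for general $X$, Gartland and Ostrovskii (2026, eq. (1.3) and §5).

**(E)** Suppose a cut seminorm realizes $d$, and there is no four-point set on which its cuts induce all three partitions into two pairs. Then $d$ is totally decomposable and this realization is the canonical one, each set being identified with its complement (Bandelt and Dress 1992).

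## 2 Cut seminorms on the line

### 2.1 Cumulative functions

Let $X=\{x_1<\dots<x_n\}$, $n\ge2$. We identify $\xi\in M_0(X)$ with its cumulative function $\Xi(s)=\sum_{x\le s}\xi(x)$. Then $M_0(X)$ becomes the space $\mathcal S$ of functions that are constant on each gap $[x_i,x_{i+1})$ and vanish outside $[x_1,x_n)$.

We write $\|\cdot\|_1$ for the norm of $L^1(\mathbb R)$ and $V$ for the total variation of a function on $\mathbb R$. Thus $V(\Xi)=\sum_x|\xi(x)|$.

**Lemma 1.** *Let $p\in\mathcal S$, let $\phi,\tilde\phi$ be costs, and let $w,c\ge0$.*

*i) If $\phi(t)\le wt$ for all $t$, then $\|p\|_\phi\le w\|p\|_1$.*

*ii) If $\phi\le\tilde\phi+c$ at all the numbers $|x_i-x_j|$, then $\|p\|_\phi\le\|p\|_{\tilde\phi}+\frac c2V(p)$.*

*Proof.* By (C), the norm for the cost $t$ is $\|p\|_1$, which gives i). For ii), use a plan that is optimal for $\tilde\phi$. It moves a total mass $V(p)/2$. ∎

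### 2.2 The cut seminorm of a cost

For $L>0$, set
$$N_L(\Xi)=\frac1{2L}\iint_{s<t}|\Xi(t)-\Xi(s)|\,e^{-(t-s)/L}\,ds\,dt .$$
Since $\Xi(t)-\Xi(s)=\xi(X\cap(s,t])$, this is a cut seminorm supported on intervals. If $|x-y|=t$, then
$$N_L(\delta_x-\delta_y)=\frac1L\int_0^\infty\min(h,t)\,e^{-h/L}\,dh=L\,(1-e^{-t/L}). \tag{2}$$

Call a cost *regular* if it is continuous at $0$, is of class $C^2$ on $(0,\infty)$ with $\phi''<0$, and satisfies $\phi'(\infty)=0$. For a regular cost we define functions of a scale $\tau>0$ by
$$a=\frac{\phi(\tau)}\tau,\qquad w=\phi'(\tau),\qquad c=\tau(a-w),\qquad\beta=\frac wa,\qquad\theta=\sqrt{1-\beta^2},$$
$$\gamma(\tau)=\frac12\int_0^\tau\frac{c'(s)}{a(s)}\,ds,\qquad L=\frac\gamma\theta .$$

The tangent to $\phi$ at $\tau$ is $t\mapsto wt+c$. We have $0<c<\phi$, so $c(0+)=0$ and $0<\beta<1$. Moreover,
$$c'=-\tau w'>0,\qquad a'=-c/\tau^2<0,\qquad a(\infty)=0 .$$
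As $a$ decreases and $1-\beta\le\theta$,
$$\gamma\le\frac c{2a}=\frac{(1-\beta)\tau}2,\qquad L\le\frac{c}{2a\theta}\le\frac\tau2 . \tag{3}$$

**Definition 3.** The cut seminorm of a regular cost is
$$N_\phi(\xi)=\int_0^\infty N_{L(\tau)}(\xi)\,|a'(\tau)|\,d\tau .$$

## 3 Distance induced by a concave cost

### 3.1 A domination property

**Proposition 1.** *For a regular cost, $N_\phi(\delta_x-\delta_y)\le\phi(|x-y|)$. Consequently, every proper non-empty interval of $X$ has finite weight in $N_\phi$, and $N_\phi\le\|\cdot\|_\phi$.*

*Proof.* The last claim follows from the first by (B).

Fix $t>0$ and put $\omega(\ell)=\ell(1-e^{-t/\ell})$, with $\omega(0)=0$. Then $0\le\omega'\le1$. The inequality $1-e^{-u}\le2u/(2+u)$, $u\ge0$, gives
$$t-\omega(\ell)\ge\frac{t^2}{t+2\ell}. \tag{4}$$
In view of (2) and of $\phi(t)=t\int_t^\infty|a'|$, we have to prove that
$$\int_0^t\omega(L)\,|a'|\,d\tau\le\int_t^\infty\big(t-\omega(L)\big)\,|a'|\,d\tau .$$
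Let $Y=a\theta=\sqrt{a^2-w^2}$. We show that the number $\frac35c(t)-\gamma(t)Y(t)$ lies between the two sides.

*Scales below $t$.* From $YY'=aa'-ww'$ we get
$$\frac{|a'|}\theta=-Y'+\frac{\beta c'}{\theta\tau}.$$
Multiply by $\gamma$ and integrate by parts. Here $\gamma'Y=\theta c'/2$, and $\gamma Y\le c/2$ vanishes at $0$. Using $\omega(L)\le L$ and (3), we find
$$\int_0^t\omega(L)|a'|\,d\tau\le-\gamma(t)Y(t)+\int_0^t\Big(\frac\theta2+\frac{\beta(1-\beta)}{2\theta}\Big)c'\,d\tau .$$
The bracket equals $\frac{1+2\beta}2\sqrt{\frac{1-\beta}{1+\beta}}$. It is at most $3/5$ exactly when $39\beta\le11+100\beta^3$. This holds because $100\beta^3+5+5\ge3\cdot2500^{1/3}\beta\ge39\beta$. The first bound follows.

*Scales above $t$.* Define $\tau_*>t$ by $a(\tau_*)=w(t)$. For $\tau>t$ put
$$s=\frac t\tau,\qquad z=\frac{c(t)}{c(\tau)},\qquad\text{so that}\qquad|a'|\,d\tau=\frac{c(t)}{tz}\,|ds| .$$

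On $[t,\tau_*]$ write $L=L_1+L_2$, with $L_1(\tau)=\gamma(t)/\theta(\tau)$. Then $\omega(L)\le L_1+\omega(L_2)$. Since $w\le w(t)$ on this range,
$$\int_t^{\tau_*}L_1|a'|\,d\tau\le\gamma(t)\int_{w(t)}^{a(t)}\frac{a\,da}{\sqrt{a^2-w(t)^2}}=\gamma(t)Y(t).$$
As in (3),
$$L_2(\tau)\le\frac{c(\tau)-c(t)}{2a(\tau)\theta(\tau)}\le\frac{(1-z)\tau}2 .$$
Hence (4) gives
$$\big(t-\omega(L_2)\big)|a'|\,d\tau\ge\frac{c(t)\,s}{z(1+s-z)}\,|ds|\ge c(t)\,\frac{4s}{(1+s)^2}\,|ds| .$$

For $\tau\ge\tau_*$ we have
$$\frac{c(t)}t=a(t)-a(\tau_*)\le\int_t^\tau\frac{c(u)}{u^2}\,du\le\frac{c(\tau)(1-s)}t,$$
so $z\le1-s$. By (3) and (4),
$$\big(t-\omega(L)\big)|a'|\,d\tau\ge\frac{c(t)\,s}{z(1+s)}\,|ds|\ge c(t)\,\frac s{1-s^2}\,|ds| .$$

Combining the two ranges,
$$\int_t^\infty\big(t-\omega(L)\big)|a'|\,d\tau\ge c(t)\int_0^1\min\Big\{\frac s{1-s^2},\frac{4s}{(1+s)^2}\Big\}\,ds-\gamma(t)Y(t).$$
The two functions in the minimum cross at $s=3/5$, and the integral equals $5\log\frac54-\frac12=0.615\ldots>\frac35$. ∎

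### 3.2 A stability property

Fix $F\in\mathcal S$ with values in $\{0,1\}$. At each point of the line, consider the quadratic polynomial
$$\psi(z)=z^2+z-4Fz+2F .$$
For $z\in[0,1]$ it equals $|z-F|+|z-F|^2$. On $\mathcal S_{01}=\{p\in\mathcal S:0\le p\le1\}$ define the energy
$$E_\gamma(p)=\int_{\mathbb R}\psi(p)+\gamma\,V(p).$$
The factor 4 comes from the next statement.

**Proposition 2.** *Let $\gamma>0$, $0<\beta<1$, $\theta=\sqrt{1-\beta^2}$ and $L=\gamma/\theta$. If $q\in\mathcal S_{01}$ satisfies*
$$E_\gamma(q)\le E_\gamma(p)+\beta\|p-q\|_1\qquad\text{for all }p\in\mathcal S_{01}, \tag{5}$$
*then $E_\gamma(q)\le4N_L(F)$.*

*Proof.* First, (5) extends to every compactly supported $p\colon\mathbb R\to[0,1]$ of bounded variation. Indeed, replace $p$ by its mean on each gap, and by $0$ outside $[x_1,x_n)$. By Jensen's inequality, this does not increase $\int\psi(p)$ or $\|p-q\|_1$. Nor does it increase $V(p)$, because the new function is an average of step functions obtained by sampling $p$ at one point of each gap.

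Let $u$ be the convolution of $F$ with the density $e^{-|h|/L}/(2L)$. Then $0\le u\le1$, both $u$ and $u'$ decay exponentially, and $u-L^2u''=F$ almost everywhere. Hence $\int L^2u'^2=\int(F-u)u$. As $F$ takes only the values $0$ and $1$,
$$N_L(F)=\int F(1-u)=\int\big[(u-F)^2+L^2u'^2\big]. \tag{6}$$

Put $\kappa=\theta/4<1/4$. Let $\bar u$ be the truncation of $u$ to $[\kappa,1-\kappa]$, and let $v=2\bar u-\frac12$. Direct substitution gives
$$\psi(v)+\frac{\beta^2}4=4\big[(\bar u-F)^2-\kappa^2\big],\qquad\gamma|v'|=8\kappa L|\bar u'| . \tag{7}$$

We test (5) with the truncation $p_\epsilon$ of $(1-\epsilon)q+\epsilon v$ to $[0,1]$. It has compact support, since $v<0$ near infinity. It also satisfies $V(p_\epsilon)\le(1-\epsilon)V(q)+\epsilon V(v)$. Let
$$Z=\{q=0,\ v<0\}\cup\{q=1,\ v>1\}.$$
The function $q$ takes finitely many values. So for small $\epsilon$ we have $p_\epsilon=q+\epsilon r$, where $r=0$ on $Z$ and $r=v-q$ elsewhere. The first-order term of (5) as $\epsilon\downarrow0$ yields
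$$E_\gamma(q)\le\int\big[\psi(q)+\psi'(q)\,r+\beta|r|\big]+\gamma\int|v'| . \tag{8}$$

We claim that the bracket is everywhere at most $\psi(v)+\beta^2/4$. Off $Z$ it equals $\psi(v)-r^2+\beta|r|$, so the claim holds there. On $Z$ it equals $\psi(q)$, and there are two cases.

- If $q=F$, then $\psi(q)=0$ and $|\bar u-F|\ge\kappa$.
- If $q=1-F$, then $\psi(q)=2$ and $|\bar u-F|>3/4$.

In both cases the claim follows from (7). Thus (8) gives
$$E_\gamma(q)\le4\int\big[(\bar u-F)^2-\kappa^2+2\kappa L|\bar u'|\big].$$

This last integrand is almost everywhere at most the one in (6). Where $\bar u=u$, use $2\kappa L|u'|-\kappa^2\le L^2u'^2$. Elsewhere $\bar u'=0$, and either $|\bar u-F|=\kappa$ or $|\bar u-F|\le|u-F|$. ∎

### 3.3 The upper bound

**Theorem 1.** *For every cost $\phi$ and every finite $X\subset\mathbb R$, there is a cut norm supported on the intervals of $X$ such that*
$$\|\xi\|_C\le\|\xi\|_\phi\le4\,\|\xi\|_C,\qquad\xi\in M_0(X).$$
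*If $\phi$ is regular, one can take $N_\phi$. In particular, $\mathsf D(X,\phi)\le4$.*

*Proof.* Assume first that $\phi$ is regular. By Proposition 1, only the second inequality has to be proved.

*Indicator functions.* Let $F\in\mathcal S$ take values in $\{0,1\}$. We build it up from coarse to fine scales. Fix $\tau_0>\tau_1>\dots>\tau_k>0$, and let a subscript $j$ on $a,w,c,\beta,\gamma,L$ denote the value at $\tau_j$. Start from $q_{-1}=0$ and let $q_j$ minimize
$$p\mapsto E_{\gamma_j}(p)+\beta_j\|p-q_{j-1}\|_1$$
on the compact set $\mathcal S_{01}$. By the triangle inequality $q_j$ satisfies (5), so
$$e_j:=E_{\gamma_j}(q_j)\le4N_{L_j}(F).$$

Let $j\ge1$. Since $a\le a_j$ on $[\tau_j,\tau_{j-1}]$, we have $a_j(\gamma_{j-1}-\gamma_j)\ge\frac12(c_{j-1}-c_j)$. Comparing $q_j$ with the competitor $q_{j-1}$, and multiplying by $a_j$, we get
$$a_je_j+w_j\|q_j-q_{j-1}\|_1\le a_je_{j-1}-\tfrac12(c_{j-1}-c_j)V(q_{j-1}). \tag{9}$$

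Now introduce the costs
$$\phi_j(t)=\min_{0\le i\le j}\,(w_it+c_i-c_j).$$
They satisfy $\phi_j(t)\le w_jt$ and $\phi_j\le\phi_{j-1}+c_{j-1}-c_j$. Lemma 1 gives
$$\|q_j\|_{\phi_j}\le w_j\|q_j-q_{j-1}\|_1+\|q_{j-1}\|_{\phi_{j-1}}+\tfrac12(c_{j-1}-c_j)V(q_{j-1}). \tag{10}$$

Set $A_j=\|q_j\|_{\phi_j}+a_je_j$. Adding (9) and (10),
$$A_j\le A_{j-1}+(a_j-a_{j-1})\,e_{j-1}.$$
Comparing $q_0$ with $0$ gives $A_0\le2a_0\|F\|_1$. At the other end, $\phi\le\phi_k+c_k$, because $\phi$ lies below its tangents. Also $w_k\|F-q_k\|_1\le a_ke_k$. By Lemma 1 again,
$$\|F\|_\phi\le A_k+\frac{c_k}2V(F)\le2a_0\|F\|_1+\frac{c_k}2V(F)+4\sum_{j=1}^k(a_j-a_{j-1})N_{L_{j-1}}(F).$$

Refine the subdivision, keeping its end points. The sum converges to the integral of the continuous function $N_{L(\tau)}(F)|a'(\tau)|$ between them, which is at most $N_\phi(F)$. Then send the end points to $\infty$ and $0$. The first two terms vanish, and we obtain $\|F\|_\phi\le4N_\phi(F)$.

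*General $\Xi$.* Let $F_z$ be the indicator of $\{\Xi>z\}$ for $z>0$, and of $\{\Xi<z\}$ for $z<0$. Then
$$\Xi=\int\operatorname{sign}(z)\,F_z\,dz,\qquad|\Xi(t)-\Xi(s)|=\int|F_z(t)-F_z(s)|\,dz .$$
Therefore
$$\|\Xi\|_\phi\le\int\|F_z\|_\phi\,dz\le4\int N_\phi(F_z)\,dz=4N_\phi(\Xi).$$

*General costs.* Let $t_1<\dots<t_m$ be the positive values of $|x-y|$ on $X$. Interpolate $\phi$ linearly between $0,t_1,\dots,t_m$, and extend it by a constant. This does not change the distance on $X$. The result has the form $\sum_ib_i\min(t,t_i)$, with $b_i\ge0$.

It is the pointwise limit, as $k\to\infty$, of the regular costs $\sum_ib_i(t^{-k}+t_i^{-k})^{-1/k}$. Their Arens–Eells norms converge by Lemma 1. By Proposition 1, the weights of the proper non-empty intervals in their cut norms stay bounded. A limit point of these weights gives the required norm. ∎

### 3.4 A worked out example: power costs

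**Theorem 2.** *Let $0<\alpha<1$ and let $X\subset\mathbb R$ be finite. The distance $|x-y|^\alpha$ on $X$ has the canonical cut norm*
$$\|\xi\|_{\rm can}=\frac{\alpha(1-\alpha)}2\iint_{s<t}\frac{|\Xi(t)-\Xi(s)|}{(t-s)^{2-\alpha}}\,ds\,dt, \tag{11}$$
*and $\|\xi\|_{\rm can}\le\|\xi\|_{(\alpha)}\le4\,\|\xi\|_{\rm can}$.*

*Proof.* If $|x-y|=t$, the value of (11) at $\delta_x-\delta_y$ is
$$\alpha(1-\alpha)\int_0^\infty\min(h,t)\,h^{\alpha-2}\,dh=t^\alpha .$$
So (11) realizes the distance, and the first inequality follows from (B). Among four ordered points, no interval separates the first and third from the second and fourth. By (E), the realization is canonical.

The cost $t^\alpha$ is regular, with $|a'|=(1-\alpha)\tau^{\alpha-2}$ and $L$ proportional to $\tau$. By scaling, the kernel $\int_0^\infty(2L)^{-1}e^{-h/L}|a'|\,d\tau$ is proportional to $h^{\alpha-2}$. Hence $N_\phi$ is a constant multiple of (11). The constant is at most 1 by Proposition 1, and Theorem 1 gives the second inequality. ∎

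Integrating over the gaps turns (11) into a finite sum. With $d_{i,j}=|x_i-x_j|^\alpha$, and the index $n+1$ read as $1$,
$$\|\xi\|_{\rm can}=\frac12\sum_{2\le i\le j\le n}\big(d_{i-1,j}+d_{i,j+1}-d_{i,j}-d_{i-1,j+1}\big)\,\big|\xi(x_i)+\dots+\xi(x_j)\big| .$$

The inequality of Theorem 2 does not extend to all costs.

**Example 1.** Let $X=\{1,\dots,n\}$ with $n$ even, and let $d(x,y)=\min(|x-y|,2)$. This distance is realized by $\frac12\int|\Xi(s+2)-\Xi(s)|\,ds$, so it is totally decomposable by (E).

The measure $\xi(x)=(-1)^x$ has Arens–Eells norm $n/2$. Each $\xi(S)$ is an integer, so $|\xi(S)|\le\xi(S)^2=-\xi(S)\,\xi(X\setminus S)$. Thus every cut seminorm that realizes $d$ satisfies
$$\|\xi\|_C\le-\frac12\sum_{x,y}\xi(x)\xi(y)\,d(x,y)=n-(n-1)=1 .$$

## 4 Beyond cut norms

We now show that no embedding into $L^1$ improves on the factor 4. The test measures are random. They are obtained by running a Markov chain down a tree of intervals.

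### 4.1 A persistent random walk

Fix an integer $M\ge2$, and put $h=1/M$ and $\rho=1+h$. Let $\varepsilon_0=1,\varepsilon_1,\varepsilon_2,\dots$ be signs that flip independently at each step with probability $h/(2\rho)$. Given the past, $\varepsilon_{j+1}$ has mean $\varepsilon_j/\rho$. Define
$$y_0=0,\qquad y_{j+1}=y_j+h\,\varepsilon_{j+1},\qquad\sigma=\min\{j:|y_j|=1\}.$$
Almost surely $\sigma$ is finite, and $\varepsilon_\sigma=y_\sigma$. The processes
$$g_j=\rho^{\,j\wedge\sigma}\,\varepsilon_{j\wedge\sigma},\qquad m_j=\tfrac12\big(\varepsilon_{j\wedge\sigma}+y_{j\wedge\sigma}\big)$$
are martingales. They satisfy
$$|g_j|\le\rho^j,\qquad|m_j|\le1,\qquad g_jm_j\ge0,\qquad g_\sigma m_\sigma=\rho^\sigma .$$

**Lemma 2.** *We have*
$$\mathbb E\,\rho^\sigma=M+1,\qquad h\sum_{j\ge0}\rho^j\,\mathbb E(1-m_j^2)=\frac M2+\frac h4 .$$

*Proof.* Put
$$Z_j=\rho^j(1-\varepsilon_jy_j),\qquad U_j=\rho^j(3-y_j^2),\qquad R_j=\rho^j\,\mathbb P(\sigma>j).$$
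Given the past, $\varepsilon_{j+1}y_{j+1}$ has mean $\varepsilon_jy_j/\rho+h$, and $y_{j+1}^2$ has mean $y_j^2+2h\varepsilon_jy_j/\rho+h^2$. So on $\{\sigma>j\}$ the conditional means of $Z_{j+1}-Z_j$ and $U_{j+1}-U_j$ are, respectively,
$$-h^2\rho^j\qquad\text{and}\qquad h\rho^j\big[4(1-m_j^2)-\rho h\big].$$

Since $Z_\sigma=0$, the first formula gives
$$0\le\mathbb E\,Z_{k\wedge\sigma}=1-h^2\sum_{j<k}R_j\le2R_k .$$
The left inequality shows that $\sum R_j$ converges. The right one then shows that its sum is $M^2$. Hence $\mathbb E\rho^\sigma=1+h\sum R_j=M+1$.

Since $U_\sigma=2\rho^\sigma$ and $R_k\to0$, we have $\mathbb E\,U_{k\wedge\sigma}\to2(M+1)$. Also $m_j^2=1$ for $j\ge\sigma$. The second formula therefore gives
$$2(M+1)=3+4h\sum_{j\ge0}\rho^j\,\mathbb E(1-m_j^2)-\rho ,$$
which is the second identity. ∎

### 4.2 The lower bound

**Theorem 3.** *For every $D<4$ there is $\alpha_0<1$ such that, for each $\alpha\in(\alpha_0,1)$ and all sufficiently large $n$ (depending on $\alpha$),*
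$$\mathsf D(\{0,1,\dots,n\},t^\alpha)>D .$$

*Proof.* Fix $M$. By Lemma 2, we can fix $k\ge1$ with
$$\mathbb E\,g_km_k\ge\mathbb E\,[\rho^\sigma;\ \sigma\le k]\ge M .$$
Let $b$ be the least integer with $b^{1-\alpha}\ge\rho$. As $\alpha\uparrow1$, we have $b\to\infty$ and $b^{1-\alpha}\to\rho$. All terms $o(1)$ below refer to this limit.

Call $[ib^{-j},(i+1)b^{-j})\subseteq[0,1)$ an interval of level $j$. Assign to $[0,1)$ the initial state of the stopped chain. Given the state of an interval of level less than $k$, assign to its $b$ children independent one-step transitions from that state. Each interval $I$ of level at most $k$ thus receives values $g(I)$ and $m(I)$.

Let $X=b^{-k}\{0,1,\dots,b^k\}$. Let $G,F\in\mathcal S$ be equal to $g(I)$ and $m(I)$, respectively, on each interval $I$ of level $k$.

*The Arens–Eells norm of $F$ is large.* Consider the event that, for every interval $I$ of level less than $k$, the mean of $g$ over the children of $I$ is within $b^{-1/3}$ of $g(I)$. By the martingale property and Hoeffding's inequality, its complement has probability at most
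$$2b^k\exp\big(-b^{1/3}/(2\rho^{2k})\big)=o(1).$$
On this event, the mean of $G$ over any interval of level $j$ is at most $\rho^j+kb^{-1/3}$ in absolute value. This is also true for $j>k$, since $|G|\le\rho^k$.

Let $f(x)=\int_0^xG$. Take $0\le x<x+t\le1$, and choose $j\ge0$ with $b^{-j-1}<t\le b^{-j}$. Apart from two end pieces of length at most $t/b$, the set $[x,x+t)$ is a union of intervals of level $j+2$. Moreover $t\le t\rho^j\le t\,b^{j(1-\alpha)}\le t^\alpha$. Hence, on the event above,
$$|f(x+t)-f(x)|\le t\big(\rho^{j+2}+kb^{-1/3}+2\rho^k/b\big)\le\big(\rho^2+o(1)\big)\,t^\alpha .$$

The integral of $-f$ against the measure with cumulative function $F$ is $\int FG$. This random variable lies in $[0,\rho^k]$ and has mean $\mathbb E\,g_km_k$. By (A),
$$\mathbb E\,\|F\|_{(\alpha)}\ge M\rho^{-2}-o(1). \tag{12}$$

*Every linear image of $F$ in $\ell_1$ is small.* Put $v_j=\mathbb E(1-m_j^2)$ for $j<k$, and $v_k=0$. These numbers decrease, because $(m_j)$ is a martingale.

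Let $I\ne I'$ be intervals of level $k$ whose last common ancestor has level $j$. Given the state of that ancestor, $m(I)$ and $m(I')$ are independent, and their mean is the ancestor's value of $m$. As $|u-u'|\le1-uu'$ on $[-1,1]^2$,
$$\mathbb E\,|m(I)-m(I')|\le v_j,\qquad\mathbb E\,|m(I)|\le1 . \tag{13}$$

Make the intervals into a weighted tree. For $1\le j\le k$, join each interval of level $j$ to its parent by an edge of weight $\nu_j=(v_{j-1}-v_j)/2$. Join $[0,1)$ to a new root by an edge of weight $\nu_0=1-v_0/2$. In this tree, $I$ and $I'$ are at distance $v_j$, and each leaf is at distance $1$ from the root.

Give the leaves arbitrary real masses $\eta(I)$, and give the root the opposite of their sum. By (13), the seminorm $\eta\mapsto\mathbb E|\sum_I\eta(I)m(I)|$ satisfies the condition in (B) on the set formed by the leaves and the root. So (B) and (C) give
$$\mathbb E\,\Big|\sum_I\eta(I)\,m(I)\Big|\le\sum_{j=0}^k\nu_j\sum_{J\text{ of level }j}\Big|\sum_{I\subseteq J}\eta(I)\Big| . \tag{14}$$

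Now let $T$ be a linear map from $\mathcal S$ to a finite-dimensional $\ell_1$ space, with $\|Tp\|_1\le\|p\|_{(\alpha)}$ for all $p$. Apply (14) with $\eta(I)$ equal to one coordinate of $T\mathbf 1_I$, and sum over the coordinates. There are $b^j$ intervals $J$ of level $j$, and each has $\|T\mathbf 1_J\|_1\le b^{-j\alpha}$. Hence, uniformly in $T$,
$$\mathbb E\,\|TF\|_1\le\sum_{j=0}^k\nu_j\,b^{j(1-\alpha)}=\sum_{j=0}^k\nu_j\rho^j+o(1).$$
Summation by parts and Lemma 2 give
$$\sum_{j=0}^k\nu_j\rho^j=1+\frac h2\sum_{j<k}\rho^jv_j\le1+\frac M4+\frac h8\le\frac{M+5}4 . \tag{15}$$

From (12), (15) and (D),
$$\mathsf D(X,t^\alpha)\ge\frac{4M}{(1+1/M)^2\,(M+5)}-o(1).$$
The fraction exceeds $D$ when $M$ is large. Finally, the distortion for $t^\alpha$ is invariant under dilations of $X$, and it does not decrease when points are added. So the bound holds for $\{0,\dots,n\}$ whenever $n\ge b^k$. ∎

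Theorems 1 and 3 prove (1).

**Remark 1.** For fixed $D\in(1,4)$, the proof needs only $\log n$ of order $1/(1-\alpha)$. This order is necessary. On $\{0,\dots,n\}$ the distances $|x-y|$ and $|x-y|^\alpha$ differ by a factor of at most $n^{1-\alpha}$, so $\mathsf D(\{0,\dots,n\},t^\alpha)\le n^{1-\alpha}$.

## 5 Conclusion

The identity between the Arens–Eells norm and a cut norm, valid on trees, extends to all concave costs on finite subsets of the line with a loss of a factor 4. No embedding into $L^1$ has a smaller loss over this class. For power costs the canonical cut norm achieves the bound, so in the limit $\alpha\uparrow1$ it is optimal in the worst case among all such embeddings.

We have not determined the best constant for a fixed $\alpha<1$. Nor have we treated concave functions of a general tree distance, since our reduction to indicator functions uses the order of the line.

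## References

Bandelt H-J, Dress AWM (1992) A canonical decomposition theory for metrics on a finite set. Adv Math 92:47–105

Brudnyi YuA, Krugljak NYa (1991) Interpolation Functors and Interpolation Spaces I. North-Holland

Burkholder DL (1984) Boundary value problems and sharp inequalities for martingale transforms. Ann Probab 12:647–702

Ciesielski Z (1960) On the isomorphisms of the spaces $H_\alpha$ and $m$. Bull Acad Polon Sci 8:217–222

Delon J, Salomon J, Sobolevski A (2012) Local matching indicators for transport problems with concave costs. SIAM J Discrete Math 26:801–827

Gartland C (2024) Hyperbolic metric spaces and stochastic embeddings. arXiv:2406.10986

Gartland C, Ostrovskii M (2026) Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852

Godard A (2010) Tree metrics and their Lipschitz-free spaces. Proc Amer Math Soc 138:4311–4320

Goldstein S (1951) On diffusion by discontinuous movements, and on the telegraph equation. Quart J Mech Appl Math 4:129–156

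Juillet N (2019) On a solution to the Monge transport problem on the real line arising from the strictly concave case. arXiv:1907.00681

Leeb W, Coifman R (2016) Hölder–Lipschitz norms and their duals on spaces with semigroups, with applications to earth mover's distance. J Fourier Anal Appl 22:910–953

McCann RJ (1999) Exact solutions to the transportation problem on the line. Proc R Soc Lond A 455:1341–1380

Mielke A, Roubíček T (2015) Rate-Independent Systems: Theory and Application. Springer

Montrucchio L, Pistone G (2019) Kantorovich distance on a finite metric space. arXiv:1905.07547

Naor A, Schechtman G (2007) Planar earthmover is not in $L_1$. SIAM J Comput 37:804–826

Rudin LI, Osher S, Fatemi E (1992) Nonlinear total variation based noise removal algorithms. Physica D 60:259–268

Shirdhonkar S, Jacobs DW (2008) Approximate earth mover's distance in linear time. In: Proc IEEE Conference on Computer Vision and Pattern Recognition

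Weaver N (2018) Lipschitz Algebras, 2nd edn. World Scientific
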